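# Optimal contraction factors of deterministic algorithmic operators for strongly monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** An algorithmic operator for a variational inequality problem is built from evaluations of the operator $F$ and projections onto the feasible set $C$. We determine how small its worst-case Lipschitz constant can be when $N$ evaluations and $M$ projections are allowed. We work in an infinite-dimensional separable Hilbert space, with $F$ strongly monotone and Lipschitz continuous with condition number $\kappa>1$, and with $F$ and $P_C$ given as black boxes. Every deterministic Borel procedure that fixes the solution is admitted. We prove that a Lipschitz constant is achievable if and only if a chain of inequalities between binary quadratic forms is feasible. It is then achieved by a method with fixed coefficients that stores two vectors. In particular, the projected gradient method is exactly optimal when $M\ge N$. For gradient operators we find in closed form the best contraction factor per projection when $j$ evaluations are allowed per projection. For general operators we find its limit law as $\kappa\to\infty$: about $\pi^2\kappa/2$ evaluations per projection are necessary and sufficient to match the exponent of the implicit Peaceman–Rachford method to leading order.

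**Keywords** Algorithmic operator · Seed operator · Contraction factor · Extragradient method · Oracle complexity · Variational inequality problem

**Mathematics Subject Classification (2020)** 47H05 · 47H09 · 47J26 · 65K15 · 90C60

## 1 Introduction

### 1.1 Contraction factors of iterative methods

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $F:X\to X$. The variational inequality problem $\mathrm{VI}(C,F)$ is

$$\text{find } x^*\in C \text{ such that } \langle Fx^*,x-x^*\rangle\ge0\ \text{ for all } x\in C. \tag{1}$$

Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, and put $\kappa=L/\mu$. The classical approach to (1) applies Banach's theorem to $S_\lambda=P_C(I-\lambda F)$, see [9, 14]. For the best $\lambda$, the contraction factor is $\sqrt{1-\kappa^{-2}}$. It improves to $(\kappa-1)/(\kappa+1)$ when $F$ is a gradient.

Extragradient and momentum methods approach the solution faster than this. Their estimates, however, compare one orbit with the solution, whereas a contraction estimate compares any two orbits. The stronger estimate is the one needed to use an operator inside another fixed point argument, or to control its dependence on the starting point.

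### 1.2 Algorithmic operators and the cost of a projection

Sahu [20] calls $S_\lambda$ a *seed operator*. He calls $T$ an *algorithmic operator* if $\mathrm{Fix}(S_\lambda)\subseteq\mathrm{Fix}(T)$ and every bounded approximate fixed point sequence of $T$ is also one of $S_\lambda$. His examples are Korpelevich's operator [12], Tseng's operator [22] and the subgradient extragradient operator [5], from which he builds inertial Mann and normal S-iterations.

Each of the three examples evaluates $F$ twice. The first projects onto $C$ twice, and the other two project once. Question (Q2) of [20] asks how their rates compare when the projection can be executed. The estimates obtained there have the same order for all three, so they do not measure what a projection is worth.

### 1.3 Observations

The closest earlier results are of three kinds.

- **(O1)** Tight contraction factors are known for particular methods [7, 8, 19], including the Peaceman–Rachford method [15]. Attia and Koren [2] showed that Nesterov's method can separate nearby orbits exponentially fast. For gradients, the randomized method ProxSkip [16] gains a digit with $O(\kappa)$ evaluations and $O(\sqrt\kappa)$ projections.
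- **(O2)** Optimality and characterization theorems are known within families of methods with fixed linear coefficients [1, 13, 18]. These families exclude line searches, adaptive steps and the half-space projection of [5].
- **(O3)** The unconstrained forward step is optimal among deterministic methods on some larger classes: functions satisfying inequalities only relative to their minimizers [10], and general contractive fixed point problems [11]. On those classes even convergence cannot be accelerated. On ours it can, so these lower bounds do not apply.

Two questions remain.

- **(Q1)** Can an algorithmic operator, however nonlinear or adaptive, be a better contraction than the seed operator iterated at the same cost?
- **(Q2)** What is the best contraction factor when there are fewer projections than evaluations?

### 1.4 Contributions

We study these questions for deterministic Borel procedures with black-box access to $F$ and $P_C$, in an infinite-dimensional separable Hilbert space. Theorem 3.1 reduces the optimization over all such procedures, without loss, to a problem about $2\times2$ matrices.

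To state its consequences, define $\gamma>0$ by the first row of the following table.

| | general $F$ | gradient $F$ |
|---|---|---|
| $\tanh\gamma$ | $1/\kappa$ | $2\sqrt\kappa/(\kappa+1)$ |
| seed factor $1/\cosh\gamma$ | $\sqrt{1-\kappa^{-2}}$ | $(\kappa-1)/(\kappa+1)$ |
| Peaceman–Rachford factor $e^{-\gamma}$ | $\sqrt{(\kappa-1)/(\kappa+1)}$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ |

Theorem 4.1 answers (Q1) in the negative. With $N$ evaluations the best constant is $(\cosh\gamma)^{-N}$, and attaining it requires $N$ projections.

Now allow $j$ evaluations per projection. For gradients, Theorem 4.2 shows that the best asymptotic factor per projection is

$$q_j=\frac{\cosh\big((j-1)\gamma/2\big)}{\cosh\big((j+1)\gamma/2\big)}, \tag{2}$$

and gives an explicit method attaining it. For general $F$, let $\kappa\to\infty$ with $j/(2\kappa)\to\tau\in(0,\infty)$. Theorem 4.3 shows that the best factor is $\exp(-(\sin\varphi+o(1))/\kappa)$, where

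$$\varphi\in(0,\pi/2],\qquad \frac{\varphi^2}{\sin\varphi}=\min\Big\{\tau,\frac{\pi^2}{4}\Big\}. \tag{3}$$

The lower bounds concern Lipschitz constants. They do not limit the speed at which a single orbit converges.

The proofs use several known ideas: resisting oracles [17], random rotations as in [4], Gram matrix duality from performance estimation [6, 19], and ellipsoidal state estimation [21]. The idea of varying the Jacobian from call to call appears in [2] for one specific method. Our main step makes this variation invisible to an arbitrary procedure, for evaluations and projections at the same time.

### 1.5 Organization of the paper

Section 2 fixes the model. Section 3 proves the reduction, and Section 4 derives the optimal factors. Section 5 lists what remains open. Three propositions are proved in the appendices.

## 2 Mathematical preliminaries

From now on, $X$ is infinite-dimensional and separable, $0<\mu<L$, and $c=(\mu+L)/2$. Let $\mathcal M$ be the class of $\mu$-strongly monotone, $L$-Lipschitz operators on $X$. Let $\mathcal G$ be the subclass of gradients $F=\nabla f$. Statements apply to either class unless one is named.

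Multiplying $F$ by a positive number does not change (1). We therefore assume $L=1$ for $\mathcal M$ and $\mu L=1$ for $\mathcal G$.

**Definition 2.1** An *$(N,M)$-scheme* $T$ receives a point $x\in X$. At each stage it evaluates $F$ at a point, projects a point onto $C$, or stops and outputs a point $Tx$. The decision and the point are Borel functions of $x$ and the previous answers. At most $N$ evaluations and $M$ projections are made. For $\mathcal G$, an evaluation also returns the value of $f$.

The scheme *has constant $\beta$* if, for every $F$ in the class and every nonempty closed convex $C$,

$$Tx^*=x^*\quad\text{and}\quad\|Tx-Tx'\|\le\beta\|x-x'\|\ \text{ for all }x,x'\in X.$$

The infimum of these constants over all $(N,M)$-schemes is denoted by $\beta^*(N,M)$.

Every algorithmic operator fixes $x^*$. Conversely, a scheme with constant $\beta<1$ defines an algorithmic operator, because $\|x-x^*\|\le\|x-Tx\|/(1-\beta)$.

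We evaluate real quadratic forms on vectors by reading products as inner products. Inequalities between forms remain valid under this convention. The *basic forms* are

$$b^2-L^2a^2\ \text{ and }\ \mu a^2-ab\quad\text{for }\mathcal M,\qquad (b-\mu a)(b-La)\quad\text{for }\mathcal G.$$

Let $\mathcal D$ be the cone of their nonnegative combinations. Then

$$D(x-x',Fx-Fx')\le0\quad\text{for all }D\in\mathcal D. \tag{4}$$

For $\mathcal G$, this is the cocoercivity of $F-\mu I$ given by the Baillon–Haddad theorem [3].

For a Euclidean space $E$, let $\mathcal J(E)$ consist of the linear maps $J$ with $\langle Jv,v\rangle>\mu\|v\|^2$ and $\|Jv\|<L\|v\|$ for all $v\ne0$. For $\mathcal G$ we also require $J$ to be symmetric. This set is convex, relatively open, and contains $cI$.

**Lemma 2.1** *If every basic form is negative at $(y,v)\in E^2$, then $v=Jy$ for some $J\in\mathcal J(E)$. If $\langle y,v\rangle>0$, then $v=Jy$ for some symmetric positive definite $J$.*

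*Proof* For $\mathcal M$, take a scalar if $v$ is parallel to $y$. Otherwise, take the rotation-dilation of $\mathrm{span}\{y,v\}$ that sends $y$ to $v$, and $cI$ on the orthogonal complement.

For $\mathcal G$, the hypothesis says $\|v-cy\|<\frac{L-\mu}2\|y\|$. Take $cI$ plus $\|v-cy\|/\|y\|$ times a suitable symmetric orthogonal map. The last assertion is this case with $(\mu,L)=(\delta,1/\delta)$ and $\delta$ small. ∎

We also need the classical logarithmic cutoff.

**Lemma 2.2** *For every $\varepsilon>0$, each Hilbert space carries a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ outside the unit ball, such that*

$$\|y\|\,\|\nabla\chi(y)\|+\|y\|^2\|\nabla^2\chi(y)\|\le\varepsilon.$$

*Every dilation of $\chi$ satisfies the same inequality. Consequently:*

- *(a) $\|(\chi G)'-\chi G'\|\le K\varepsilon$ wherever $\|G(y)\|\le K\|y\|$.*
- *(b) $\|\nabla^2(\chi g)-\chi\nabla^2g\|\le2K\varepsilon$ wherever $|g(y)|\le K\|y\|^2$ and $\|\nabla g(y)\|\le K\|y\|$.*

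*Proof* Compose a fixed smooth step function with $\delta\log\|y\|$, where $\delta$ is small. Then apply the product rule. ∎

**Definition 2.2** A *regular pair* on a Euclidean space $E$ consists of smooth maps $F:E\to E$ and $\psi:E\to\mathbb R$ such that:

- the Jacobians of $F$ lie in a compact subset of $\mathcal J(E)$;
- the Hessians of $\psi$ lie in a compact set of positive definite maps;
- $\min\psi<0$.

For $\mathcal G$, a potential $f$ is part of the pair. The *solution* of the pair is that of $\mathrm{VI}(\{\psi\le0\},F)$. The pair is *symmetric about* a subspace $W$ if the orthogonal reflection in $W$ commutes with $F$ and preserves $\psi$ and $f$.

## 3 Chains of quadratic forms and their contraction analysis

**Definition 3.1** A *$\beta$-chain* is a finite sequence of quadratic forms $Q_k(a,b)$ that starts with $Q_0=\beta^2a^2$ and ends with a form $Q_{\rm end}\ge a^2$. Each step is of one of two types:

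- **(E)** $Q_k=Q_{k-1}+D$, where $D\in\mathcal D$ and $Q_{k-1}(a,b)+D(a,b')\ge0$ for all real $a,b,b'$.
- **(P)** $Q_k=Q_{k-1}+t\,ab$, where $t\ge0$ and $Q_k\ge0$.

All forms in a chain are nonnegative. A step remains valid if the same nonnegative form is added to $Q_{k-1}$ and $Q_k$. For a fixed order of the steps, minimizing $\beta^2$ is a semidefinite program.

### 3.1 The two-vector method

**Algorithm 3.1** Fix a finite sequence of step types, real numbers $\alpha_k,\alpha_k'$, and numbers $\lambda_k>0$.

(i) **Initialization:** Set $(x_0,g_0)=(x,0)$.

(ii) **Iterative step:** Compute

$$r=\begin{cases}Fx_{k-1}-g_{k-1}&\text{in a step (E)},\\ P_C(x_{k-1}-\lambda_kg_{k-1})-x_{k-1}&\text{in a step (P)},\end{cases}\qquad (x_k,g_k)=(x_{k-1}+\alpha_kr,\ g_{k-1}+\alpha_k'r).$$

The output is the last $x_k$.

**Proposition 3.1** *Every $\beta$-chain yields coefficients for which Algorithm 3.1, with the same step types, has constant $\beta$.*

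*Proof* For step $k$ define

$$\Phi(a,b,r)=Q_{k-1}(a,b)+\begin{cases}D(a,b+r)&\text{in a step (E)},\\ t(a+r)(b+r/\lambda_k)&\text{in a step (P)}.\end{cases}$$

We first arrange that $\Phi\ge0$. This is immediate for a step (E), and for a step (P) with $t=0$. If $t>0$, write $Q_{k-1}=Aa^2+2Bab+Hb^2$. Since $Q_{k-1}$ and $Q_k$ are nonnegative, $A,H>0$. With $\lambda=\lambda_k=\sqrt{H/A}$,

$$Q_{k-1}=\tfrac12(A+B/\lambda)(a+\lambda b)^2+\tfrac12(A-B/\lambda)(a-\lambda b)^2 .$$

The condition $Q_k\ge0$ gives $t/(4\lambda)\le\frac12(A-B/\lambda)$. Since $(a+r)(\lambda b+r)\ge-\frac14(a-\lambda b)^2$, we get $\Phi\ge0$.

Now $\Phi\ge0$ and $\Phi(a,b,0)=Q_k(a,b)$. Completing the square gives $\alpha_k,\alpha_k'$ with

$$Q_k(a+\alpha_kr,b+\alpha_k'r)\le\Phi(a,b,r). \tag{5}$$

Apply (5) to the differences between two runs with arbitrary initial states. The second term of $\Phi$ is then nonpositive, by (4) or by the firm nonexpansiveness of $P_C$. Hence $Q_k(x_k-x_k',g_k-g_k')$ is nonincreasing in $k$, and the outputs differ by at most $\beta\|x_0-x_0'\|$.

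The state $(x^*,Fx^*)$ is stationary. Comparing it with the run from $(x^*,0)$ gives $Tx^*=x^*$. ∎

### 3.2 Reduction of an arbitrary scheme

Fix an $(N,M)$-scheme $T$ with constant $\beta$, and put $n=N+M$. Let $E=E_0\oplus V$ be Euclidean, with $\dim E_0=\dim V=n+2$.

The first proposition replaces $T$ by a procedure on $E$ that moves only in directions it has seen. A *record* for a regular pair is a list of entries $k=1,\dots,m$, each having a type and a point $y_k\in E$. We write

$$(v_k,c_k)=\begin{cases}(Fy_k,\ c)&\text{for an evaluation entry},\\(\nabla\psi(y_k),\ 1)&\text{for a projection entry},\end{cases}\qquad h_k=v_k-c_ky_k.$$

The *data* of an entry are $v_k$ together with $\psi(y_k)$ for a projection, or $f(y_k)$ for an evaluation in $\mathcal G$.

**Proposition 3.2** *To each regular pair on $E$ and each $x\in E$ one can assign a record, with at most $N$ evaluations and $M$ projections, and an output $\bar Tx\in E$, as follows. Put $S_k=\mathrm{span}\{x,h_1,\dots,h_k\}$.*

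*(a) $\bar Tx\in S_m$, and $y_k+\theta_kh_k\in S_{k-1}$ for some $\theta_k\in[0,1]$. For an evaluation, $\theta_k=0$. For a projection, $y_k$ is the first component of the unique solution of*

$$\min\Big\{\tfrac s2(\|p\|^2+\xi^2)-\langle w,p\rangle-\omega\xi\ :\ (p,\xi)\in E\times\mathbb R,\ \psi(p)+\tfrac12\xi^2\le0\Big\}, \tag{6}$$

*for some $(s,w,\omega)\ne0$ with $s\ge0$ and $w\in S_{k-1}$.*

*(b) Let a second regular pair have the same data at the first $k-1$ entries. Then its record from $x$ begins with these entries. If $k=m+1$, it ends there with the same output. If $k\le m$, its next entry has the same type, with the same point for an evaluation and the same $(s,w,\omega)$ for a projection.*

*(c) $\bar T$ is $\beta$-Lipschitz continuous and fixes the solution of the pair.*

*(d) If the pair is symmetric about $W$ and $x\in W$, then all $y_k$, all $h_k$ and $\bar Tx$ lie in $W$.*

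The next proposition says that $\beta$ controls the linearization along a record even when the Jacobians at different entries are chosen independently.

**Proposition 3.3** *Let a regular pair be symmetric about $E_0$, and consider its record from $x\in E_0$. Let $\ell:E_0\to V$ be linear. Suppose that $\ell v_k=J_k\ell y_k$ for all $k$, where $J_k\in\mathcal J(V)$ for evaluations and $J_k$ is symmetric positive definite for projections. Then $\|\ell\bar Tx\|\le\beta\|\ell x\|$.*

To have many maps $\ell$ available, we need a record in which each new point reveals a new direction. Fix an orthonormal basis $e',e'',e_1,\dots,e_n$ of $E_0$, and let $Z_k=\mathrm{span}\{e',e'',e_1,\dots,e_k\}$.

**Proposition 3.4** *There are $K,\sigma>0$ with the following property. For every large $R$, put $x=Re'$ and $z=Re''$. Then some regular pair, symmetric about $E_0$, has $\|\bar Tx-x\|\le K$, and its record from $x$ satisfies*

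$$y_k,h_k,u_k\in Z_k,\qquad h_k=h_{\pi(k)}+d_ku_k,\qquad \|u_k\|\le K,\qquad\langle u_k,e_k\rangle\ge\sigma/2, \tag{7}$$

$$0\le d_k\le2(1+\|y_k-x\|),\qquad\|y_k-y_{\pi(k)}\|\le2d_k \tag{8}$$

*for suitable $u_k$, $d_k$ and $\pi(k)$. The parent $\pi(k)$ is either an earlier entry of the same type or the symbol $0$. In the latter case $d_k\ge1$ and $y_0=x$, while $h_0$ means $z-cx$ for an evaluation and $-z-x$ for a projection.*

We can now prove the main theorem.

**Theorem 3.1** *For either class, integers $N,M\ge0$ and $\beta>0$, the following are equivalent:*

- *(i) Some $(N,M)$-scheme has constant $\beta$.*
- *(ii) There is a $\beta$-chain with at most $N$ steps (E) and at most $M$ steps (P).*
- *(iii) Some instance of Algorithm 3.1 is an $(N,M)$-scheme with constant $\beta$.*

*Proof* By Proposition 3.1, only (i)$\Rightarrow$(ii) needs proof.

*Step 1: a limiting linear scheme.* Take the records of Proposition 3.4, and put $u_k=e_k$ for $m<k\le n$. Let $R\to\infty$ along a sequence on which:

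- $m$, the types and the parents are constant;
- $u_k$, $\theta_k$ and $\bar Tx-x$ converge, and $d_k$ converges in $[0,\infty]$;
- each $y_k-x$ either converges or tends to infinity in norm.

Call the entry $k$ *near* or *far* according to the last alternative. Write $\bar u_k,\bar\theta_k,\bar d_k$ for the limits, and $\bar o=\lim(\bar Tx-x)$. By (7), the vectors $e',e'',\bar u_1,\dots,\bar u_k$ form a basis of $Z_k$.

If $k$ is near, (8) shows that $\bar d_k<\infty$ and that its parent is near or $0$. Thus $\bar y_k=\lim(y_k-x)$ and $\bar h_k=\lim(h_k-h_0)$ exist in $Z_k$. With $\bar h_0=0$,

$$\bar h_k=\bar h_{\pi(k)}+\bar d_k\bar u_k,\qquad \bar y_k+\bar\theta_k\bar h_k\in Z_{k-1}. \tag{9}$$

Call a near entry *active* if $\bar d_k>0$. Any other near entry has the same $(\bar y_k,\bar h_k)$ as its parent, and hence as an active entry of the same type.

Introduce variables $a$, $b$, and $r_k$ for each active $k$. Let $\Lambda$ be the linear map on $E_0$ that sends $\bar u_k$ to $r_k$ for active $k$, and sends $e'$, $e''$ and the other $\bar u_k$ to $0$. For near $k$ put

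$$Y_k=\Lambda\bar y_k-a,\qquad G_k=\Lambda(c_k\bar y_k+\bar h_k)\mp b,\qquad Y_{\rm out}=\Lambda\bar o-a .$$

The sign is $-$ for evaluations and $+$ for projections. By (9), $Y_k$ and $G_k$ involve only $a$, $b$ and the $r_i$ with $i\le k$. For active $k$, the coefficient of $r_k$ in $G_k-c_kY_k$ is $\bar d_k\neq0$. For an evaluation, $Y_k$ does not involve $r_k$.

Consider the following quadratic forms in these variables:

$$\beta^2a^2-Y_{\rm out}^2,\qquad D(Y_k,G_k),\qquad -Y_kG_k. \tag{10}$$

The second expression ranges over active evaluations and basic forms $D$. The third ranges over active projections.

*Step 2: no choice of the variables in $V$ makes all forms (10) negative.* Suppose that such a choice exists. For each large $R$ define a linear map $\ell:E_0\to V$ as follows:

- $\ell x=-a$ and $\ell z=-b$;
- $\ell u_k=r_k$ if $k$ is active;
- $\ell u_k=-\ell h_{\pi(k)}/d_k$ if $k$ is far and its parent is near or $0$;
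- $\ell u_k=0$ otherwise.

By (7), the vectors $\ell h_k$ are bounded for near $k$ and for $k=0$. In the third case, $d_k\to\infty$ by (8). Hence $\ell\to\Lambda$.

For far entries, induction gives $\ell h_k=0$, that is, $\ell v_k=c_k\ell y_k$. For near entries we have $v_k\mp z=c_k(y_k-x)+h_k-h_0$, so $(\ell y_k,\ell v_k)\to(Y_k,G_k)$. By Lemma 2.1, the hypothesis of Proposition 3.3 therefore holds for large $R$. Its conclusion gives $\|Y_{\rm out}\|\le\beta\|a\|$ in the limit, a contradiction.

*Step 3: the chain.* There are at most $n+2=\dim V$ variables, so their Gram matrix can be any positive semidefinite matrix. The possible lists of values of (10) thus form a convex cone. By Step 2, this cone misses the open negative orthant. Separation gives nonnegative multipliers, not all zero, such that

$$t_0(\beta^2a^2-Y_{\rm out}^2)+\sum_{k\text{ active}}\Psi_k\ge0 \tag{11}$$

for all real values of the variables. Here $\Psi_k=D_k(Y_k,G_k)$ with $D_k\in\mathcal D$, or $\Psi_k=-t_kY_kG_k$.

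Given the variables up to index $k$, choose each later $r_i$ so that $G_i=c_iY_i$. This makes $\Psi_i\le0$. Hence

$$\Phi_k:=t_0\beta^2a^2+\sum_{i\le k,\ i\text{ active}}\Psi_i\ge0 .$$

When all $r_i$ vanish, $\Psi_k$ equals $D_k(a,b)$ or $t_kab$. If its multipliers are not zero, this form is negative at $(1,c)$ or $(1,-1)$, respectively. So $t_0=0$ would contradict $\Phi_k\ge0$ at the first such $k$. We may therefore take $t_0=1$.

For active $k$, let $Q_k(a,b)$ be $\Phi_k$ with all $r_i=0$. For a projection, $\Phi_k\ge0$ gives (P). For an evaluation, leave only $r_k$ free. Then $\Psi_k=D_k(a,b-\bar d_kr_k)$, so $\Phi_k\ge0$ gives (E). Finally, (11) with all $r_i=0$ gives $Q_{\rm end}\ge a^2$. ∎

## 4 Applications

Write the forms of a chain as $Q=Aa^2+2Bab+Hb^2$. Put

$$\rho=e^{-2\gamma},\qquad u=a+b,\qquad w=a-b.$$

For both classes, $\mathcal D$ contains

$$D_0=w^2-\rho u^2=(1-\rho)(a^2-2ab\coth\gamma+b^2).$$

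For $\mathcal G$, this form generates $\mathcal D$.

### 4.1 Optimality of the seed operator

**Theorem 4.1** *For either class,*

$$\beta^*(N,M)\ge\max\{(\cosh\gamma)^{-N},\,e^{-\gamma M}\}.$$

*An $(N,M)$-scheme with constant $(\cosh\gamma)^{-N}$ exists if and only if $M\ge N$. In that case $S_\lambda^N$ with $\lambda=\tanh\gamma$ is such a scheme.*

*Proof* Consider a $\beta$-chain. Checking the basic forms shows that $D(1,0)=-D(1,\coth\gamma)\sinh^2\gamma$ for all $D\in\mathcal D$. Condition (E) at $(a,b,b')=(1,0,\coth\gamma)$ then gives $A_k\le A_{k-1}\cosh^2\gamma$. A step (P) preserves $A$. Since $A_0=\beta^2$ and $A_{\rm end}\ge1$, the first bound follows.

Next, $A+2B\tanh\gamma+H$ vanishes on $\mathcal D$, so steps (E) preserve it. For a nonnegative form it lies between $(1-\tanh\gamma)(A+H)$ and $(1+\tanh\gamma)(A+H)$. A step (P) preserves $A+H$, and so multiplies it by at most $e^{2\gamma}$. It starts at $\beta^2$ and ends at a value at least $1$. This gives the second bound.

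The form $(a-b\tanh\gamma)^2-a^2/\cosh^2\gamma$ is a positive multiple of $D_0$. By (4), $S_\lambda$ has constant $1/\cosh\gamma$.

Finally, suppose $\beta=(\cosh\gamma)^{-N}$. Then $A_{\rm end}=1$, which forces $B_{\rm end}=0$. There are exactly $N$ steps (E), and in each of them $Q_{k-1}(1,b)+D(1,b')$ attains its minimum $0$ at $(0,\coth\gamma)$. Thus $B_{k-1}=0$. Moreover, $D(1,\cdot)$ is convex and $D(1,0)>D(1,\coth\gamma)$, so $B_k<0$. Each step (E) must therefore be followed immediately by a step (P). ∎

### 4.2 Several evaluations per projection

Schemes can be composed, so the limit

$$r_j^*=\lim_{M\to\infty}\beta^*(jM,M)^{1/M}$$

exists for each integer $j\ge1$. We use formula (2) for all real $j\ge0$.

**Algorithm 4.1** Fix an integer $j\ge1$, and put $s_i=e^{(j-1-2i)\gamma}$ and $\delta=(1+1/s_0)/(1+1/s_j)$.

(i) **Initialization:** Choose $(\mathbf u,\mathbf w)\in X^2$.

(ii) **Iterative step:** For $i=0,\dots,j-1$, compute

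$$r=F\Big(\frac{\mathbf u+\mathbf w}2\Big)-\frac{\mathbf u-\mathbf w}2,\qquad (\mathbf u,\mathbf w)\leftarrow(\mathbf u,\mathbf w)-\frac{1-\rho}{s_i+\rho}\,(r,\ s_ir).$$

Then set $\mathbf u\leftarrow\delta\mathbf u+(1-\delta)(2P_C\mathbf w-\mathbf w)$.

**Theorem 4.2** *(a) For either class, the iterative step of Algorithm 4.1 is a $q_j$-contraction in the norm $(s_0\|\mathbf u\|^2+\|\mathbf w\|^2)^{1/2}$. Its fixed point is $(x^*+Fx^*,x^*-Fx^*)$. Moreover,*

$$\beta^*(jM,M)\le q_j^{M-1}/\sinh\gamma\quad\text{for }M\ge1.$$

*(b) For $\mathcal G$, we have $\beta^*(N,M)\ge(q_{N/(M+1)})^{M+1}$. Consequently $r_j^*=q_j$.*

*Proof* Consider a nonzero form $\alpha u^2+\nu w^2$ with $\alpha,\nu\ge0$. Adding $tD_0$ changes its weights to $(\alpha',\nu')=(\alpha-\rho t,\nu+t)$. On the line $u+w=1$, the form has minimum $\alpha\nu/(\alpha+\nu)$ and $D_0$ has minimum $-\rho/(1-\rho)$. Hence (E) holds exactly when

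$$\rho t(\alpha+\nu)\le(1-\rho)\alpha\nu,\quad\text{that is,}\quad \alpha'\nu\ge\rho\,\alpha\nu'. \tag{12}$$

If $\alpha\nu=0$, this forces $t=0$. Otherwise a step (E) can multiply the ratio $s=\alpha/\nu$ by any number in $[\rho,1]$, and by no other. It preserves $\alpha+\rho\nu$.

The function $(1+s)/(\rho+s)=(\alpha+\nu)/(\alpha+\rho\nu)$ is decreasing in $s$. So $j$ consecutive steps (E), starting from $s=e^{(j-1)\gamma+\eta}$, multiply $\alpha+\nu$ by at most

$$\frac{(1+\rho^js)(\rho+s)}{(\rho+\rho^js)(1+s)}=\frac{\cosh\eta+\cosh((j+1)\gamma)}{\cosh\eta+\cosh((j-1)\gamma)}\le q_j^{-2}. \tag{13}$$

Equality holds if $s=s_0$ and (12) is an equality at each step. A step (P) adds a nonnegative multiple of $u^2-w^2$. It preserves $\alpha+\nu$ and can raise $s$ to any larger value.

(a) Take $j$ steps with equality in (12), through the ratios $s_0,\dots,s_j$, and then a step (P) back to $s_0$. This cycle multiplies the form by $q_j^{-2}$.

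For the steps (E), completing the square as in (5) gives the update $(u,w)\mapsto(u-\rho tr/\alpha',\,w-tr/\nu')$. This is the update in Algorithm 4.1. For the step (P), write the added form as $t(u^2-w^2)$. Then $\delta=\alpha/(\alpha+t)$. Let $\Delta$ denote the difference of two runs. Convexity and the nonexpansiveness of $2P_C-I$ give

$$(\alpha+t)\|\Delta\mathbf u_{\rm new}\|^2+(\nu-t)\|\Delta\mathbf w\|^2\le\alpha\|\Delta\mathbf u\|^2+\nu\|\Delta\mathbf w\|^2 .$$

This proves the contraction estimate. The fixed point is checked by substitution.

To bound $\beta^*$, start from $a^2$ and add $\frac{1-\rho}{4\rho}D_0$, which satisfies (E). One step (P) then gives $a^2+\alpha u^2+\nu w^2$, with $\alpha+\nu=\sinh^2\gamma$ and any prescribed positive ratio $\alpha/\nu$. Run $M-1$ cycles on the last two terms, and let the final step (P) end at ratio $1$. The result is

$$a^2+q_j^{-2(M-1)}(a^2+b^2)\sinh^2\gamma.$$

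After rescaling, Proposition 3.1 gives the bound.

(b) Add $\beta^2b^2$ to every form of a $\beta$-chain. All forms are now of the type $\alpha u^2+\nu w^2$. The sum $\alpha+\nu$ starts at $\beta^2$ and ends at a value at least $1$. The steps (E) form $M+1$ blocks, possibly empty, of lengths $j_0,\dots,j_M$. By (13), $\beta\ge\prod_iq_{j_i}$. Since

$$\frac{d}{dj}\log q_j=-\frac{\gamma\sinh\gamma}{\cosh(j\gamma)+\cosh\gamma},$$

the function $\log q_j$ is decreasing and convex on $[0,\infty)$. Jensen's inequality and Theorem 3.1 give the bound. Together with (a), it yields $r_j^*=q_j$. ∎

**Example 4.1** For $\mathcal G$ with $\kappa=9$, we have $e^\gamma=2$ and $r_j^*=(2^j+2)/(2^{j+1}+1)$. The values for $j=1,2,3$ are $4/5$, $2/3$ and $10/17$, and the limit is $1/2$. With Korpelevich's budget of two evaluations and two projections per iteration, the best factor is therefore $16/25$. With the budget of Tseng's method or the subgradient extragradient method, it is $2/3$.

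### 4.3 Ill-conditioned monotone problems

Let $\gamma\to0$ with $j\gamma/2\to\tau$. Then $\log(1/q_j)\sim\gamma\tanh\tau$. For gradients, the Peaceman–Rachford exponent $\gamma$ is thus not reached at any finite $\tau$. The class $\mathcal M$ behaves differently.

**Theorem 4.3** *For $\mathcal M$, let $\kappa\to\infty$ and $j/(2\kappa)\to\tau\in(0,\infty)$. Then $\kappa\log(1/r_j^*)\to\sin\varphi$, where $\varphi$ is defined by (3).*

*Proof* Here $\mu=1/\kappa$. A step (E) adds $t_1(b^2-a^2)+t_2(\mu a^2-ab)$. If $H>0$, minimizing over $b$ and taking the discriminant in $b'$ shows that (E) implies

$$t_2^2\le4t_1\Big(\frac{AH-B^2}{H}-t_1+\mu t_2\Big). \tag{14}$$

The converse holds if $t_1>0$.

*Upper bound on the exponent.* Take a $\beta$-chain with budget $(jM,M)$ and $\beta=2\beta^*(jM,M)$. Add $\beta^2b^2$ to all its forms. Put

$$\Sigma=A+H,\qquad v=2B/\Sigma\in[-1,1],\qquad g=\log(\Sigma_{\rm end}/\Sigma_0).$$

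Then $g\ge2\log(1/\beta)-\log2$. For each step (E), let $l=\log(1+t_1/H)$, with $H$ taken before the step. Steps (P) preserve $\Sigma$ and $H$, so

$$\textstyle\sum l=\log(H_{\rm end}/H_0)\le g+\log2 .$$

A step (E) gives $\Sigma'=\Sigma+\mu t_2$ and $v-v'=t_2(1+\mu v)/\Sigma'$. It preserves $\Sigma(1+\mu v)$. Insert the inequalities $4t_1(\mu t_2-t_1)\le\mu^2t_2^2$ and $4(AH-B^2)\le\Sigma^2(1-v^2)$ in (14). This yields

$$0\le v-v'\le e^\gamma\sqrt{e^l-1}\,\sqrt{1-v^2}.$$

Fix $\varepsilon\in(0,1)$, and let $\Theta(v)=\arcsin((1-\varepsilon)v)$. Then $\Theta'(v)\sqrt{1-v^2}\le1-\varepsilon$, and $\Theta''$ is bounded. Once $(1-\varepsilon)e^\gamma\le1$, we obtain

$$\Theta(v)-\Theta(v')\le\sqrt l+K_\varepsilon l, \tag{15}$$

with $K_\varepsilon$ depending only on $\varepsilon$. For $l\le1$ this follows from Taylor's formula, and for $l>1$ from $|\Theta|\le\pi/2$.

Suppose $v$ decreases by $2y_i$ over the $i$th of the $M+1$ blocks of steps (E). Over that block, $\log\Sigma$ increases by at most $2\mu y_i/(1-\mu)$, and $\Theta(v)$ decreases by at least $2\Theta(y_i)$. Let $y$ be the mean of the $y_i$. Using the convexity of $\Theta$ on $[0,1]$, (15) and the Cauchy–Schwarz inequality, we get

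$$g\le\frac{2\mu(M+1)y}{1-\mu},\qquad 2(M+1)\Theta(y)\le\sqrt{jM(g+\log2)}+K_\varepsilon(g+\log2).$$

Let $M\to\infty$ along a sequence on which $y$ converges, say to $y_\kappa$. Then

$$\kappa\log\frac1{r_j^*}\le\frac{y_\kappa}{1-\mu},\qquad 2\Theta(y_\kappa)\le\sqrt{\frac{2j\mu y_\kappa}{1-\mu}}+\frac{2K_\varepsilon\mu}{1-\mu}.$$

Now let $\kappa\to\infty$ and then $\varepsilon\to0$. Every limit point $y$ of $y_\kappa$ satisfies $(\arcsin y)^2\le\tau y$. Since $t^2/\sin t$ is increasing on $(0,\pi/2]$, it follows that $y\le\sin\varphi$.

*Lower bound on the exponent.* Since $r_j^*$ is nonincreasing in $j$, we may assume $\tau\le\pi^2/4$. Choose $\varphi_2\in(0,\varphi)$, and then $\varphi_1\in(0,\varphi_2)$ with $\varphi_2^2<\tau\sin\varphi_1$.

Start from $Q^\circ=\frac12(a^2+b^2)+ab\sin\varphi_1$. Put $\omega_i=\varphi_1(1-2i/j)$. For $i=1,\dots,j$, take the step with

$$t_1=2\varphi_2^2/j^2,\qquad t_2=\sin\omega_{i-1}-\sin\omega_i .$$

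After step $i$ we have $2B=\sin\omega_i$, and $A,H=\frac12+O(\mu)$ throughout. The two sides of (14) are

$$\frac{4\varphi_1^2}{j^2}\big(\cos^2\omega_{i-1}+O(\mu)\big)\quad\text{and}\quad\frac{4\varphi_2^2}{j^2}\big(\cos^2\omega_{i-1}+O(\mu)\big).$$

Since $\cos\omega_{i-1}\ge\cos\varphi_1>0$, all these steps satisfy (E) for large $\kappa$. At the end, again for large $\kappa$,

$$H=\tfrac12+2\varphi_2^2/j,\qquad A=\tfrac12-2\varphi_2^2/j+2\mu\sin\varphi_1\ge H .$$

A step (P) raises $B$ to $H\sin\varphi_1$. The resulting form is at least $(1+4\varphi_2^2/j)Q^\circ$, so the cycle can be repeated.

As in Theorem 4.2(a), two steps lead from $a^2$ to a positive definite form. Since $Q^\circ$ is also positive definite, Proposition 3.1 gives $r_j^*\le(1+4\varphi_2^2/j)^{-1/2}$. Therefore $\liminf\kappa\log(1/r_j^*)\ge\varphi_2^2/\tau$. Let $\varphi_2\to\varphi$. ∎

### 4.4 Methods with inertia or memory

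The bounds cannot be avoided by adding variables or changing the metric.

**Corollary 4.1** *Suppose that a deterministic Borel iterative method uses $n_E$ evaluations and $n_P\ge1$ projections per iteration. Assume that, for every problem in the class:*

- *one iteration is $q$-Lipschitz continuous in some metric on the states;*
- *the maps from the starting point to the state, and from the state to the iterate, use a bounded number of calls and have Lipschitz constants independent of the problem;*
- *the iterates started from $x^*$ remain at $x^*$.*

*Then $q\ge\max\{(\cosh\gamma)^{-n_E},e^{-\gamma n_P}\}$. For $\mathcal G$, also $q\ge(q_{n_E/n_P})^{n_P}$.*

*Proof* The first $k$ iterations form a $(kn_E+O(1),kn_P+O(1))$-scheme with constant $O(q^k)$. Apply Theorems 4.1 and 4.2(b), and take $k$th roots. ∎

## 5 Concluding remarks and further research

In the black-box model, nonlinear and adaptive rules give no better contraction than fixed coefficients and one auxiliary vector. This makes the value of a projection computable.

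For $\mathcal M$ with fixed $\kappa$ and $j\ge2$, the number $r_j^*$ is characterized by Theorem 3.1 and lies between $\max\{(\cosh\gamma)^{-j},e^{-\gamma}\}$ and $q_j$. We do not have a closed formula for it. Randomized schemes and spaces of fixed finite dimension are not covered by our lower bounds.

## Appendix-I: Proof of Proposition 3.2

*Proof* *Step 1: generic embeddings.* For each $d>\dim E$, choose a $d$-dimensional subspace $X_d\subset X$. Let $\Omega_d$ be the space of linear isometries $U:E\to X_d$, with its rotation-invariant probability $\mathbb P_d$. In the disjoint union of the $\Omega_d$, the Borel sets whose probability tends to $1$ as $d\to\infty$ have the finite intersection property. Fix an ultrafilter containing them. Below, "almost all" and "$\lim$" refer to this ultrafilter.

Let $S\subset E$ be a subspace, and let $p(U)\in X$ be a Borel function of $U|_S$. We claim that

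$$\lim\|p(U)\|<\infty\quad\Longrightarrow\quad\lim U^*p(U)\in S. \tag{16}$$

Let $e\perp S$ be a unit vector. Given $U|_S$, the vector $Ue$ is uniform on the unit sphere of $X_d\ominus US$. So $\langle Ue,p\rangle^2$ has conditional mean at most $\|p\|^2/(d-\dim S)$. By Markov's inequality, for each $\delta>0$ we have $|\langle Ue,p\rangle|\le\delta\|p\|$ for almost all $U$. This proves (16).

*Step 2: a simulated run.* Fix a regular pair and $x\in E$. Run $T$ from $Ux$ for all $U$ simultaneously, with artificial answers. Once an entry $k$ is recorded, its *model* is

$$m_k(y)=\tfrac12c_k\|y\|^2+\langle Uh_k,y\rangle+\text{const}.$$

The constant is chosen so that $m_k(Uy_k)$ equals $\psi(y_k)$ or $f(y_k)$, according to the type. It does not depend on $U$, and it is irrelevant for evaluations in $\mathcal M$.

Suppose that $k-1$ entries have been recorded, and that all answers so far are Borel functions of $U|_{S_{k-1}}$. One of the three possible decisions is taken for almost all $U$. Let $y=y(U)$ be the chosen point. Discard the other $U$, putting $y(U)=0$ there. Proceed as follows.

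- *Evaluation with $\lim\|y\|=\infty$.* Answer $cy$, with function value $\frac c2\|y\|^2$. Record nothing.
- *Any other evaluation.* Record $y_k=\lim U^*y$. Answer $\nabla m_k(y)$, with function value $m_k(y)$.
- *Projection.* Put
$$(s,w,\omega)=\lim\frac{(1,\ U^*y,\ \|y-UU^*y\|)}{1+\|y\|}\ne0,$$
and record the point $y_k$ given by (6). Answer with the projection of $y$ onto the ball $\{m_k\le0\}$, which contains $Uy_k$.
- *Stop.* Put $\bar Tx=\lim U^*y$. Step 3 shows that $\lim\|y\|<\infty$.

The new answer is a Borel function of $U|_{S_k}$, or of $U|_{S_{k-1}}$ in the first case. Problem (6) has a unique solution, because its feasible set is compact and strictly convex and its objective is strictly convex or nonzero linear.

By (16), an evaluation has $y_k\in S_{k-1}$, a projection has $w\in S_{k-1}$, and $\bar Tx\in S_m$. Since $\min\psi<0$, the solution of (6) is characterized by the Lagrange conditions. These give $sy_k-w+\lambda(y_k+h_k)=0$ with $\lambda\ge0$ and $s+\lambda>0$. Taking $\theta_k=\lambda/(s+\lambda)$ proves (a).

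The models and the Lagrange conditions involve only the data, which proves (b). Part (d) follows by induction from (a) and the uniqueness in (6).

*Step 3: the simulated runs are true runs.* Take two starting points $x,x'$. Let $Y$ consist of their recorded points and the solution $x^*$ of the pair.

Around each $y^\circ\in Y$, use a small dilate of the cutoff of Lemma 2.2 to blend $\psi$ with

$$\psi(y^\circ)+\langle\nabla\psi(y^\circ),y-y^\circ\rangle+\tfrac12\|y-y^\circ\|^2.$$

Choose the supports disjoint. In the same way, blend $F$ with $Fy^\circ+c(y-y^\circ)$; for $\mathcal G$, blend the potentials. The new Hessians and Jacobians are within $O(\varepsilon)$ of convex combinations of the old ones with $I$ and $cI$, respectively. For small $\varepsilon$, the new maps $\tilde\psi,\tilde F$ satisfy the derivative conditions of Definition 2.2. They have the old data on $Y$, and $\nabla\tilde\psi-I$ and $G=\tilde F-cI$ are constant near each point of $Y$.

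Define a problem on $X$ by

$$F_U(y)=cy+\chi(y/r)\,UG(U^*y),\qquad C_U=\{y:\tilde\psi(U^*y)+\tfrac12\|y-UU^*y\|^2\le0\}.$$

For $\mathcal G$, apply the cutoff instead to the potential $\tilde f-\frac c2\|\cdot\|^2$ of $G$. Take $\varepsilon$ small and then $r$ large. Since $G$ has linear growth, Lemma 2.2 shows that $F_U$ belongs to the class for every $U$. Increase $r$ so that, for almost all $U$, the cutoff equals $1$ near $Ux^*$ and near all evaluation queries of finite limiting norm. By the Lagrange conditions, $Ux^*$ solves $\mathrm{VI}(C_U,F_U)$.

We check that each artificial answer is correct for this problem, for almost all $U$. For evaluations this follows from the construction. For a projection query $y$, put $p=P_{C_U}y$. Then $(U^*p,\|p-UU^*p\|)$ solves (6) with $\tilde\psi$ and with the parameters before passage to the limit. At the limiting parameters, the solution for $\tilde\psi$ is the same as for $\psi$, since the data agree. Compactness and uniqueness give $\lim U^*p=y_k$. Hence, for almost all $U$, the set $C_U$ coincides near $p$ with $\{m_k\le0\}$. By convexity, $p$ is also the projection of $y$ onto that ball.

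There are finitely many answers. So for almost all $U$, both simulated runs are runs of $T$ on the same problem. Their outputs are within $\beta\|x-x'\|$ of each other, and the first is within $\beta\|x-x^*\|$ of $Ux^*$. Passing to the limit proves (c). ∎

## Appendix-II: Proof of Proposition 3.3

*Proof* By Proposition 3.2(d), the record and $\bar Tx$ lie in $E_0$. For small $\eta>0$, put $B_\eta=(I-\eta^2\ell^*\ell)^{1/2}$. The map $y\mapsto(B_\eta y,\eta\ell y)$ is an isometry from $E_0$ into $E$. Extend it to an orthogonal map $\Gamma$ of $E$.

For $(w,\zeta)\in E_0\oplus V$, define

$$\psi^\sharp(w,\zeta)=\psi(w)+\tfrac12\|\zeta\|^2+\tfrac12\sum_k\chi_k(w,\zeta)\langle(J_k-I)\zeta,\zeta\rangle+\sum_k\phi_k(w)A_k(w).$$

The sums contain one index for each distinct projection point. The $\chi_k$ are cutoffs from Lemma 2.2, centred at $(y_k,0)$, with disjoint supports. The $\phi_k$ are smooth functions on $E_0$ with disjoint compact supports, and $\phi_k=1$ near $y_k$. All of these are fixed independently of $\eta$. The $A_k$ are affine functions to be chosen.

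First omit the last sum. By Lemma 2.2, for small $\varepsilon$ the Hessians of $\psi^\sharp$ lie in a compact set of positive definite maps. For small $\eta$, the $V$-component of $\nabla\psi^\sharp(\Gamma y_k)$ is exactly $\eta J_k\ell y_k=\eta\ell v_k$. As $\eta\to0$, its $E_0$-component tends to $v_k$, and $\psi^\sharp(\Gamma y_k)$ tends to $\psi(y_k)$. We can therefore choose $A_k$, with coefficients tending to $0$, so that

$$\psi^\sharp(\Gamma y_k)=\psi(y_k),\qquad\nabla\psi^\sharp(\Gamma y_k)=\Gamma v_k .$$

For small $\eta$, the Hessian condition and $\min\psi^\sharp<0$ still hold.

For $\mathcal G$, construct $f^\sharp$ in the same way from the evaluation points, with $cI$ in place of $I$, and put $F^\sharp=\nabla f^\sharp$. For $\mathcal M$, put

$$F^\sharp(w,\zeta)=\Big(Fw+\sum_k\phi_k(w)A_k,\ \ c\zeta+\sum_k\chi_k(w,\zeta)(J_k-cI)\zeta\Big),$$

where now the sums run over the distinct evaluation points and $A_k=B_\eta v_k-F(B_\eta y_k)\to0$. In both cases $F^\sharp(\Gamma y_k)=\Gamma v_k$, and the pair $(F^\sharp,\psi^\sharp)$ is regular and symmetric about $E_0$.

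The pair $(\Gamma^{-1}F^\sharp\Gamma,\psi^\sharp\circ\Gamma)$ has the original data at every entry. By Proposition 3.2(b), its output from $x$ is the original $\bar Tx$. This pair is symmetric about $W=\Gamma^{-1}E_0$, so its output from $P_Wx$ lies in $W$. Proposition 3.2(c) gives

$$\eta\|\ell\bar Tx\|=\mathrm{dist}(\bar Tx,W)\le\beta\,\mathrm{dist}(x,W)=\beta\eta\|\ell x\|.\qquad∎$$

## Appendix-III: Proof of Proposition 3.4

*Proof* All $O(\cdot)$ estimates are uniform in $R$. Begin with

$$F(y)=z+c(y-x),\qquad\psi(y)=\tfrac12(\|y-x-z\|^2-R^2).$$

Fix a smooth radial function $\phi:E\to[0,1]$ that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$.

We modify the pair once for each entry. Before stage $k$, it is symmetric about every subspace containing $Z_{k-1}$. If its record has no $k$th entry, stop. Otherwise let $y^\circ$ be the point of that entry. Then $y^\circ\in Z_{k-1}$ by Proposition 3.2(d).

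Let $d_k$ be the least of $1+\|y^\circ-x\|$ and the distances from $y^\circ$ to earlier points of the same type. Let $\pi(k)$ indicate where this minimum is attained, with $\pi(k)=0$ for the first quantity. If $d_k=0$, change nothing and put $u_k=e_k$. Otherwise put

$$b_k(y)=\sigma d_k\,\phi\Big(\frac{y-y^\circ}{d_k}\Big)\langle e_k,y-y^\circ\rangle .$$

For a projection, add $b_k$ to $\psi$. For an evaluation, add $\nabla b_k$ to $F$, and for $\mathcal G$ add $b_k$ to $f$. The new pair is symmetric about every subspace containing $Z_k$. The data at earlier entries are unchanged.

*Regularity.* We have $\|\nabla^2b_k\|\le K_0\sigma$, where $K_0$ depends only on $\phi$. Fix $\sigma\le1/32$ with $nK_0\sigma\le\min\{1/8,(L-\mu)/4\}$. The derivative conditions of Definition 2.2 then hold at every stage, and $F-cI$ and $\nabla\psi-I$ are $\frac18$-Lipschitz continuous.

If $x$ lies in the support of $b_k$, then $d_k\le1+d_k/2$, so $d_k\le2$. Hence, at every stage,

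$$Fx=z+O(1),\qquad\nabla\psi(x)=-z+O(1),\qquad\psi(x)=O(1). \tag{17}$$

For a sufficiently large fixed $K_1$, the point $x'=x+K_1z/R^2$ therefore has $\psi(x')<0$ when $R$ is large. So each pair is regular, and Proposition 3.2(b) shows that the earlier entries persist.

*The new entry.* We claim that its point satisfies

$$\|y_k-y^\circ\|\le4\sigma d_k\le d_k/8. \tag{18}$$

For an evaluation, $y_k=y^\circ$. For a projection, let $P^\circ$ and $P$ be the old and new solutions of (6), and let $\Psi$ be the old constraint function. Since $b_k(y^\circ)=0$, the point $P^\circ$ remains feasible. If its Lagrange multiplier is zero, then $P=P^\circ$.

Otherwise $\Psi(P^\circ)=0$. The objective is no larger at $P$ than at $P^\circ$, so convexity and the Lagrange conditions give $\langle\nabla\Psi(P^\circ),P-P^\circ\rangle\ge0$. By strong convexity,

$$0\ge\Psi(P)+b_k(y_k)\ge\tfrac14\|y_k-y^\circ\|^2-\sigma d_k\|y_k-y^\circ\|.$$

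This proves (18), and (8) follows from (18) and the definition of $d_k$.

Suppose $d_k>0$, and let $h$ denote the old map $F-cI$ or $\nabla\psi-I$, according to the type. Then $h(y^\circ)\in Z_{k-1}$, and (18) gives $h_k=h(y_k)+\sigma d_ke_k$. Therefore

$$\langle h_k,e_k\rangle\ge\sigma d_k-\tfrac18\cdot4\sigma d_k=\sigma d_k/2.$$

Put $u_k=(h_k-h_{\pi(k)})/d_k$. Since $h_{\pi(k)}\in Z_{k-1}$, we have $\langle u_k,e_k\rangle\ge\sigma/2$. Symmetry gives $y_k,h_k,u_k\in Z_k$. The Lipschitz bound and (8) give $u_k=O(1)$; when $\pi(k)=0$ we also use (17) and $d_k\ge1$. Thus (7) holds.

*The output.* Let $x^*$ solve the final pair, and put $\Delta=x^*-x'$. The inequality $0\ge\psi(x^*)\ge\psi(x)+\langle\nabla\psi(x),x^*-x\rangle$ and (17) give $-\langle z,\Delta\rangle\le O(1+\|\Delta\|)$. Since $x'$ is feasible,

$$\mu\|\Delta\|^2\le-\langle Fx',\Delta\rangle\le-\langle z,\Delta\rangle+O(\|\Delta\|)\le O(1+\|\Delta\|).$$

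Hence $x^*-x=O(1)$. Proposition 3.2(c) now gives $\|\bar Tx-x\|\le(1+\beta)\|x-x^*\|=O(1)$. ∎
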